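# The Smallest Learnable Margin for Uncertain Data with Independent Features: k Replicates and the $\ell_{k+1}$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how much margin is needed to learn a linear classifier when each of $m$ training datapoints is seen only through $k$ noisy replicates. The true datapoints are linearly separable. The noise is bounded, has mean zero and is independent across features, but its distribution is unknown and may change from one datapoint to the next. Bernstein relaxations of chance-constraints, applied to averaged replicates, ask for a margin of order $\|\mathbf w\|_2/\sqrt k$. We show that, for every normal vector $\mathbf w$ and every fixed small error on the true datapoints, the smallest learnable margin is of order
$$\frac{\|\mathbf w\|_{k+1}}{k^2}+\frac{\|\mathbf w\|_2}{\sqrt k\,(\ln m)^{3/2}},$$
provided $m$ exceeds a fixed polynomial in the dimension, $k$, the range of the data and the inverse error. The upper bound is attained by one pass of a projected stochastic gradient method. The lower bound holds for all classifiers, even when $\mathbf w$ is revealed. It rests on a dimension-free extrapolation inequality for polynomials of degree at most $k$ in each variable.

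**Keywords** Uncertain data · Replicates · Maximum-margin classification · Minimax bounds · Polynomial inequalities

## 1 Introduction

Uncertain training data often arrive as a few repeated measurements of each object. Ben-Tal, Bhadra, Bhattacharyya and Nath [1] consider, for example, gene-expression data with three replicates per datapoint. Assuming independent features, they estimate supports and moments from the replicates and relax a chance-constraint by a Bernstein bound. Their guiding principle is that a classifier should be robust to uncertainty while giving up as little margin as possible. This raises a basic question: **how much margin does the uncertainty really cost, if the replicates may be used in any way?**

We answer this question for separable data. Errors are measured on the true (nominal) datapoints, as in [1, section 4.4]. The answer involves a norm which depends on the number of replicates. Support information alone leads to an $\ell_1$ safety term [6], and the Bernstein relaxation leads to an $\ell_2$ term. With $k$ replicates, the cost which no amount of data can remove is proportional to the $\ell_{k+1}$ norm. The rest of the cost decays as $(\ln m)^{-3/2}$. Table 1 summarizes the comparison.

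**Table 1** Order of the margin required at a fixed small error level, for independent noise of range 2 in each of $n$ features. The last two rows are necessary and sufficient. The third assumes the polynomial lower bound on $m$ in Theorem 1.

| Method | General $\mathbf w$ | All $w_j=\pm n^{-1/2}$ |
|---|---|---|
| Support based [6] | $\Vert\mathbf w\Vert_1$ | $n^{1/2}$ |
| Bernstein [1], averaged replicates | $\Vert\mathbf w\Vert_2k^{-1/2}$ | $k^{-1/2}$ |
| Optimal, $m$ datapoints | $\Vert\mathbf w\Vert_{k+1}k^{-2}+\Vert\mathbf w\Vert_2k^{-1/2}(\ln m)^{-3/2}$ | $n^{\frac1{k+1}-\frac12}k^{-2}+k^{-1/2}(\ln m)^{-3/2}$ |
| Optimal, $m\to\infty$ | $\Vert\mathbf w\Vert_{k+1}k^{-2}$ | $n^{\frac1{k+1}-\frac12}k^{-2}$ |

The upper bound starts from the same factorization of moment generating functions as the Bernstein scheme. Instead of bounding each factor, we use the replicates to cancel it through order $k$. The remainders add up to a multiple of $\sum_j|w_j|^{k+1}$. The harder part is to show, for every $\mathbf w$, that nothing better is possible.

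Section 1.1 discusses earlier results. Section 2 gives the model, the algorithm and its guarantee, and section 3 proves the lower bound. Section 4 compares the two bounds and explains the role of independence. Section 5 concludes.

### 1.1 Review of Past Work

Robust maximum-margin formulations replace the usual classification constraint by
$$y(\mathbf w^\top\mu-b)\ge 1-\xi+\text{safety term},$$
where $\mu$ is the center of the uncertain datapoint. For interval data the safety term is $\|\mathbf S\mathbf w\|_1$ [6]. The Chebyshev inequality gives $\sqrt{(1-\varepsilon)/\varepsilon}\,\|\Sigma^{1/2}\mathbf w\|_2$ [11]. The Bernstein scheme gives $\sqrt{2\ln(1/\varepsilon)}$ times a weighted $\ell_2$ norm [1]. Each of these protects datapoints one at a time, so it cannot exploit corrections which are valid only on average over the training set.

The closest learning result is due to Cesa-Bianchi, Shalev-Shwartz and Shamir [4], who also allow unknown, changing, mean-zero noise. They obtain unbiased gradients of analytic convex losses from a random number of replicates, and show that one replicate is in general insufficient. They do not determine what a prescribed number of replicates permits.

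In one dimension, the distribution of the biases of $m$ coins, each tossed $k$ times, can be estimated to Wasserstein error $1/k$ or $1/\sqrt{k\ln m}$, in suitable ranges of $k$ and $m$ [13, 14]. Support estimation under Gaussian noise is studied in [3]. Our two terms parallel the two regimes of [14]. We know of no earlier result which identifies the $\ell_{k+1}$ norm as the limit of learnability.

Several tools are borrowed.

- Correcting a loss for measurement error goes back to [9, 12]. Bias cancellation by U-statistics is standard; see, for example, [16].
- Chebyshev polynomials are used to exploit margins in [8]. Their combination with moment matching and duality follows [15].
- Modified perceptron updates for noisy labels appear in [2, 5], and the gradient analysis is that of [17].
- Smoothing by infinite convolutions of uniform laws is classical [7, section 1.3].

## 2 Large-margin Classification using Replicates

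Fix integers $n,k\ge1$ and a range $R\ge1$. A *source* is a probability distribution on triples $(\mathbf x,y,P)$, with $y=\pm1$, which satisfies the following.

**Independence** $P=P_1\otimes\dots\otimes P_n$ is a product distribution on $\mathbb R^n$.

**Support** Each $P_j$ is supported on some interval of length 2 inside $[-R,R]$.

**Mean** The nominal datapoint $\mathbf x$ is the mean of $P$.

The training set comes from $m$ independent triples. For each one, the learner sees only $y$ and $k$ independent replicates $X^1,\dots,X^k\sim P$. The *error* of a classifier $h$ is $\mathrm{Prob}(h(\mathbf x)\ne y)$. A source has *margin $\gamma$ in direction $\mathbf w$*, where $\|\mathbf w\|_2=1$, if there is $b$ with $|b|\le R\sqrt n$ and $y(\mathbf w^\top\mathbf x-b)\ge\gamma$ almost surely.

Throughout, $0<\varepsilon\le10^{-3}$ and $L=\ln(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants which may change between occurrences.

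**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $0<\tau\le1$, $m\ge(2nkR/\varepsilon)^{C_0}$ and*
$$\gamma\ge C_0L^2\left(\frac{\tau}{k^2}+\frac1{\sqrt k\,(\ln m)^{3/2}}\right).\tag{1}$$
*Given $\tau$ and $\gamma$, algorithm (7) below returns a linear classifier with expected error at most $\varepsilon$ on every source which has margin $\gamma$ in some direction $\mathbf w^*$ with $\|\mathbf w^*\|_{k+1}\le\tau$.*

The algorithm needs a function which puts a large weight on misclassified datapoints, and a correction which allows this weight to be estimated from replicates.

### 2.1 Construction of the Weight Function

For $\xi\in\mathbb C$, write $2\xi=\omega+1/\omega$ with $|\omega|\ge1$, and put $\Gamma(\xi)=\ln|\omega|$. Bernstein's lemma [10, section 5.5] states that a polynomial of degree at most $d$, bounded by 1 on $[-1,1]$, has modulus at most $e^{d\Gamma(\xi)}$ at $\xi$. Also,
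$$\Gamma(\xi+z)-\Gamma(\xi)\le\operatorname{arcosh}(1+|z|)\le\sqrt{2|z|}.\tag{2}$$
Indeed, if $\omega'$ corresponds to $\xi+z$ and $|\omega'|=e^h|\omega|$ with $h\ge0$, then
$$2|z|=|\omega'-\omega|\,|1-1/(\omega\omega')|\ge(e^h-1)(1-e^{-h})=2(\cosh h-1).$$
Consequently, if $\deg p\le d$ and $|p|\le1$ on an interval of length $\lambda$, then
$$|p|\le\exp\big(2d\sqrt{\varrho/\lambda}\big)\quad\text{within complex distance $\varrho$ of the interval.}\tag{3}$$

**Lemma 1** *For each integer $D\ge1$ there is an explicit entire function $f_D$, positive on $\mathbb R$, such that:*

*(a) $f_D\le e^{CD}$ on $\mathbb R$, and $f_D(v)\le C/(1+D^2v)$ for $v\ge0$;*

*(b) $f_D(v)\ge c\exp\big(cD\min(1,\sqrt{|v|})\big)$ for $v\le0$;*

*(c) $|f_D(v+z)|\le Cf_D(v)\exp\big(CD(\sqrt{|z|}+|z|)\big)$ for $v\in\mathbb R$, $z\in\mathbb C$.*

*Proof* Let $T_D$ be the Chebyshev polynomial and $u_0=\cosh(1/D)-1\le D^{-2}$. Define
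$$G(u)=\frac{\cosh1-T_D(1-u)}{D^2(u+u_0)},\qquad H(u)=\frac{e^{D\Gamma(1-u)}}{1+D^2|u|}.$$
The numerator of $G$ vanishes at $-u_0$, so $G$ is a polynomial. We first show that $|G|\le CH$ on $\mathbb C$ and $G\ge cH$ on $[-1,1]$.

For $|u|\ge2/D^2$, the upper bound follows from Bernstein's lemma. On the disc $|u|\le2/D^2$ we have $1/3\le H\le e^2$ by (2), so the maximum principle extends the bound to the disc.

The lower bound is immediate on $[0,1]$, where $|T_D(1-u)|\le1$. For $u\in[-1,0]$, put $\alpha=D\Gamma(1-u)$. Here $D^2G(u)$ is a difference quotient of $T_D$ on $[1,\infty)$, where $T_D$ is convex. Hence $G(u)\ge T_D'(1)/D^2=1$, which suffices if $\alpha\le2$. If $\alpha>2$, use $\cosh\alpha-\cosh1\ge e^\alpha/4$.

Now set
$$\sigma(v)=\frac2\pi\int_0^v\frac{\sin^2t}{t^2}\,dt,\qquad f_D(v)=(1-\sigma(v))\,G(\sigma(v)).$$
The function $\sigma$ is entire and odd, and increases from $-1$ to $1$ on $\mathbb R$. For $v\ge0$ it satisfies $\sigma(v)\ge c\min(1,v)$ and $c/(1+v)\le1-\sigma(v)\le C/(1+v)$. This gives (a).

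For $u\in[-1,0]$ we have $|u|=\cosh(\alpha/D)-1\le(\alpha/D)^2$. Hence $H(u)\ge e^\alpha/(1+\alpha^2)\ge ce^{D\sqrt{|u|}/2}$, which gives (b).

For (c), let $\Delta=\sigma(v+z)-\sigma(v)$. Since $|\sigma'(\zeta)|\le Ce^{2|\mathrm{Im}\,\zeta|}/(1+|\zeta|)^2$, we have $|\Delta|\le C|z|e^{4|z|}/(1+|v|)^2$. Therefore
$$|1-\sigma(v+z)|\le Ce^{5|z|}(1-\sigma(v)),\qquad h:=\operatorname{arcosh}(1+|\Delta|)\le C(\sqrt{|z|}+|z|).$$
Finally, $1+D^2|\Delta|\le T_D(1+|\Delta|)\le e^{Dh}$, so (2) gives $H(\sigma(v)+\Delta)\le e^{2Dh}H(\sigma(v))$. The two bounds on $G$ now yield (c). □

### 2.2 Formulation using Residuals of the Replicates

Fix a triple $(\mathbf x,y,P)$ and let $\bar X$ be the average of its replicates. Write $e_d$ for the elementary symmetric polynomial of degree $d$, and define
$$U(z;\mathbf r)=\sum_{d=0}^k\frac{(k-d)!}{k!}\,e_d(r_1,\dots,r_k)\,z^d.$$
For feature $j$, put
$$q_j(z)=U\big(z;\,(y(X_j^l-\bar X_j))_{l\le k}\big),\qquad \xi_j=y(\bar X_j-x_j),\qquad \psi_j(z)=\mathbf E\big[q_j(z)e^{z\xi_j}\big].$$
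The learner can compute $q_j$. For instance, $q_j(z)=1-(X_j^1-X_j^2)^2z^2/8$ when $k=2$. The next lemma shows that $q_j$ cancels the unknown moment generating function through order $k$.

**Lemma 2** *For all $z\in\mathbb C$, $|q_j(z)|\le\exp(C|z|^2/k)$. The function $\psi_j-1$ vanishes to order at least $k+1$ at zero, and for $|z|\le k$,*
$$|\psi_j(z)-1|\le(e^8|z|/k)^{k+1},\qquad|\psi_j'(z)|\le(e^8|z|/k)^k.\tag{4}$$

*Proof* The residuals $r_l=y(X_j^l-\bar X_j)$ satisfy $\sum r_l=0$ and $\sum r_l^2\le k$. From $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$ we get $|\prod_l(1+r_lz)|\le e^{k|z|^2/2}$. Cauchy's estimate then gives $|e_d(\mathbf r)|\le(ek/d)^{d/2}$. Also $(k-d)!/k!\le(e/k)^d$ and $e_1(\mathbf r)=0$. With $v=e^3|z|^2/k$, it follows that
$$|q_j(z)|\le1+\sum_{d\ge2}(v/d)^{d/2}\le1+3\sum_{i\ge1}\frac{v^i}{i!}\le e^{3v}.$$

The coefficient of $z^d/d!$ in $U$ is the average of the products of $d$ distinct entries. Expanding these products shows that
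$$U(z;\mathbf r+\xi\mathbf 1)=e^{z\xi}U(z;\mathbf r)+O(z^{k+1}).$$
For $\xi=\xi_j$, the entries on the left are $y(X_j^l-x_j)$. They are independent with mean zero, so the left side has expectation 1. Thus $\psi_j=1+O(z^{k+1})$.

Since $|r_l|,|\xi_j|\le2$, we have $|\psi_j(z)|\le e^{4|z|}$, and hence $|\psi_j'(z)|\le e^{4(|z|+1)}$. The Schwarz lemma on the disc of radius $k$ gives (4). □

For an entire function $\Psi(z)=\sum\Psi_dz^d$, write $\Psi(\partial)f=\sum\Psi_df^{(d)}$. With absolute constants $A,A'\ge1$ to be fixed in the proof, put
$$D=\Big\lfloor\frac{\ln m}{A'}\Big\rfloor,\qquad\gamma_0=A\Big(\frac\tau{k^2}+\frac1{\sqrt k\,D^{3/2}}\Big),\qquad f(t)=f_D\Big(\frac{t-\gamma/2}{D^2\gamma_0}\Big).\tag{5}$$
Given $\theta=(\mathbf w,b)$ and one uncertain datapoint, let
$$\bar t=y(\mathbf w^\top\bar X-b),\qquad Q(z)=\prod_jq_j(w_jz),\qquad Q_j(z)=q_j'(w_jz)\prod_{i\ne j}q_i(w_iz),$$
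and define the update vector
$$\mathbf g(\theta)=Q(\partial)f(\bar t)\;(y\bar X,-y)+\big(Q_1(\partial)f(\bar t),\dots,Q_n(\partial)f(\bar t),0\big).\tag{6}$$
This is the gradient in $\theta$ of $Q(\partial)F(\bar t)$, where $F'=f$. Let $\Pi$ be the Euclidean projection onto the convex set
$$\Theta=\{(\mathbf w,b):\|\mathbf w\|_2\le1,\ \|\mathbf w\|_{k+1}\le\tau,\ |b|\le R\sqrt n\}.$$
With $\mathbf g_i$ computed from the $i$th datapoint, the algorithm is:
$$\boxed{\ \theta_1=0,\qquad\theta_{i+1}=\Pi\big(\theta_i+m^{-1/2}\mathbf g_i(\theta_i)\big),\qquad\text{return $\theta_I$ with $I$ uniform on }\{1,\dots,m\}.\ }\tag{7}$$

The polynomials $Q,Q_j$ have degree at most $nk$, and the required derivatives of $f$ follow from power series arithmetic. So each step uses $\mathrm{poly}(n,k,\ln m)$ real arithmetic operations, evaluations of $\sigma$, $\sin$ and $\cos$ at one point, and one projection.

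### 2.3 Proof of the Margin Guarantee

*Proof of Theorem 1* We use the following consequence of Cauchy's estimate. If $|f^{(d)}(t)|\le B\lambda^d$ whenever $\Psi_d\neq0$, then
$$|\Psi(\partial)f(t)|\le2B\max_{|z|=2\lambda}|\Psi(z)|.\tag{8}$$

*Derivatives of $f$.* Put $\Omega=1/(D\gamma_0)$. By (5), $\Omega\le\sqrt{kD}/A$. Treating $D\ge k$ and $D<k$ separately, we also get $\Omega\le k/(A\tau)$. Lemma 1(c) reads
$$|f(t+z)|\le Cf(t)\exp\big(C\sqrt{|z|/\gamma_0}+C\Omega|z|\big).$$
For $d\ge1$, Cauchy's estimate with radius $\min(d^2\gamma_0,d/\Omega)$ gives $|f^{(d)}(t)|\le f(t)\,[C\max(1/(d\gamma_0),\Omega)]^d$. Hence, with $C_1$ independent of $A$ and $A'$,
$$|f^{(d)}(t)|\le f(t)\Big(\frac{C_1k}{A\tau}\Big)^d\qquad(d\ge k).\tag{9}$$
Using instead the radius $d/\Omega$, Lemma 1(a) and $\sqrt{|z|/\gamma_0}\le D+\Omega|z|$, we obtain
$$|f^{(d)}(t)|\le e^{CD}\big(C\sqrt{kD}\big)^d\qquad(d\ge0).\tag{10}$$

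*Size of the update.* Let $\theta\in\Theta$. By Lemma 2 and $\|\mathbf w\|_2\le1$, both $Q$ and $Q_j$ are bounded by $e^{CD}$ on discs of radius $O(\sqrt{kD})$. For the factor $q_j'$, use Cauchy's estimate with radius 1. By (8) and (10),
$$\|\mathbf g(\theta)\|_2\le R\sqrt n\,e^{CD}.\tag{11}$$

*Mean of the update.* Fix $(\mathbf x,y,P)$ and put $t=y(\mathbf w^\top\mathbf x-b)$, so that $\bar t=t+\sum_jw_j\xi_j$. Define
$$M(z)=\prod_j\psi_j(w_jz),\qquad M_j(z)=\psi_j'(w_jz)\prod_{i\ne j}\psi_i(w_iz).$$
By Taylor's formula, evaluation at $\bar t$ is the operator $\exp(\sum_jw_j\xi_j\partial)$ followed by evaluation at $t$. Substitute $y\bar X_j=yx_j+\xi_j$ in (6) and use independence of the features. This gives
$$\mathbf E\,\mathbf g(\theta)=M(\partial)f(t)\;(y\mathbf x,-y)+\big(M_1(\partial)f(t),\dots,M_n(\partial)f(t),0\big).$$
All the series converge absolutely and uniformly in the replicates, by (10).

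Fix $A=16e^8\max(1,C_1)$. On the circle $|z|=2C_1k/(A\tau)$, (4) gives
$$\sum_j|\psi_j(w_jz)-1|\le8^{-k-1},\qquad|\psi_j'(w_jz)|\le\Big(\frac{|w_j|}{8\tau}\Big)^k.$$
Since $\|\mathbf w^*-\mathbf w\|_{k+1}\le2\tau$, Hölder's inequality shows that on this circle
$$|M-1|\le2\cdot8^{-k-1},\qquad\Big|\sum_j(w_j^*-w_j)M_j\Big|\le4\tau8^{-k}.$$
Neither function has terms of degree below $k$. So (8) and (9) yield
$$\tfrac12f(t)\le M(\partial)f(t)\le\tfrac32f(t),\qquad\Big|\sum_j(w_j^*-w_j)M_j(\partial)f(t)\Big|\le\frac{\tau}{k^2}f(t)\le\gamma_0f(t).$$
Let $\theta^*=(\mathbf w^*,b^*)\in\Theta$ attain the margin $\gamma$. Then
$$\mathbf E\,\mathbf g(\theta)^\top(\theta^*-\theta)\ge(\gamma-t)\,M(\partial)f(t)-\gamma_0f(t).$$

We may assume $\gamma\ge8\gamma_0$, by taking $C_0$ large. If $t\le\gamma/2$, the right side is at least $\gamma_0f(t)>0$. If $t>\gamma/2$, it is at least $-C\gamma_0$ by Lemma 1(a). Put $\mathrm{err}(\theta)=\mathrm{Prob}(t\le0)$. Averaging over the source and using Lemma 1(b), we get
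$$\mathbf E\,\mathbf g(\theta)^\top(\theta^*-\theta)\ge\gamma_0\Big(c\,e^{c\min(D,\sqrt{\gamma/\gamma_0})}\,\mathrm{err}(\theta)-C\Big).\tag{12}$$

*Summation.* Projection does not increase the distance to $\theta^*$. Expanding the squared distances, summing, and using (11) gives
$$\frac1m\sum_{i=1}^m\mathbf g_i(\theta_i)^\top(\theta^*-\theta_i)\le\frac{\|\theta^*\|_2^2+\max_i\|\mathbf g_i(\theta_i)\|_2^2}{2\sqrt m}\le\frac{R^2n\,e^{C_2D}}{\sqrt m},$$
with an absolute $C_2\ge1$. Fix $A'=4C_2$. The right side is then at most $R^2nm^{-1/4}$, which is at most $\gamma_0$ when $C_0$ is large. Since $\theta_i$ is independent of the $i$th datapoint, (12) gives
$$\mathbf E\,\mathrm{err}(\theta_I)\le C\exp\big(-c\min(D,\sqrt{\gamma/\gamma_0})\big).$$
For $C_0$ large, the hypotheses make both $D$ and $\sqrt{\gamma/\gamma_0}$ exceed any prescribed absolute multiple of $L$. The error is then at most $\varepsilon$. □

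## 3 Limits of Classification using Replicates

This section shows that both terms in (1) are necessary in every direction.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $\|\mathbf w\|_2=1$, $m\ge1/\varepsilon$ and*
$$0<\gamma\le c_0\min(L,k)^2\left(\frac{\|\mathbf w\|_{k+1}}{k^2}+\frac1{\sqrt k\,(\ln m)^{3/2}}\right).$$
*Then there are two sources with $R=1$ and margin $\gamma$ in direction $\mathbf w$ such that every learner has expected error greater than $\varepsilon$ on one of them. The learner may be randomized, may know $\mathbf w$, and may return a nonlinear classifier.*

For $\mathbf x\in[-1,1]^n$, let $P_{\mathbf x}$ be the product distribution on $\{\pm1\}^n$ with mean $\mathbf x$. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ in each variable. The probability of any outcome of $k$ replicates is $\prod_{j,l}(1+x_jX_j^l)/2$, which belongs to $\mathcal P_k$ as a function of $\mathbf x$. So distributions of $\mathbf x$ which agree on $\mathcal P_k$ cannot be distinguished.

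### 3.1 An Extrapolation Inequality on the Cube

Call a measure *symmetric* if it is invariant under $\mathbf x\mapsto-\mathbf x$.

**Theorem 3** *For every nonzero $\mathbf w\in\mathbb R^n$ and $k\ge1$, there is a symmetric probability measure $\pi$ on $\{\mathbf x\in[-1,1]^n:\mathbf w^\top\mathbf x=0\}$ such that, for all $p\in\mathcal P_k$ and $0<s_0\le c\|\mathbf w\|_{k+1}$,*
$$\Big|\int p\,d\pi\Big|\le3\exp\left(Ck\sqrt{\frac{s_0}{\|\mathbf w\|_{k+1}}}\right)\max\big\{|p(\mathbf x)|:\mathbf x\in[-1,1]^n,\ \mathbf w^\top\mathbf x\ge s_0\big\}.\tag{13}$$

The idea is to average $p$ over the sections $\mathbf w^\top\mathbf x=s$. The identities $\partial_j^{k+1}p=0$ convert high derivatives in $s$ into derivatives along the sections, and the averaging absorbs these. The average is therefore close to a univariate polynomial of degree $k$ on the scale $\|\mathbf w\|_{k+1}$.

*Proof* Put $K=k+1$. Let $\delta>0$ be a sufficiently small absolute constant; every requirement on it below is uniform in $K\ge2$. We may assume that $w_1\ge\dots\ge w_n\ge0$ and that $|p|\le1$ on the set in (13). Put $a_l=w_{2l}$, so that $\|\mathbf w\|_K^K\le w_1^K+2\|\mathbf a\|_K^K$.

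If $w_1>\delta\|\mathbf a\|_K$, then $\|\mathbf w\|_K\le3w_1/\delta$. Take $\pi$ to be the point mass at zero and apply (3) to $s\mapsto p(s/w_1,0,\dots,0)$ on $[s_0,w_1]$. This proves (13).

Otherwise, rescale so that $\|\mathbf a\|_K=1$. Then $a_l\le\delta$ and $1\le\|\mathbf w\|_K\le2$. By the choice of $c$ we may assume $s_0\le\delta/(4e)$.

*Step 1: choice of coordinates.* Let $r$ be the least index with $\sum_{l>r}a_l^K\le\frac12(r+1)^{-1/2}$. From now on keep only $a_1,\dots,a_r$, which are positive. Their $K$th powers sum to at least $1/2$, so
$$r\ge\tfrac12\delta^{-K},\qquad S:=\sum_{l\le r}a_l\ge\tfrac12\delta^{1-K}.$$
Put $J=\lfloor r/8\rfloor$. For $0\le j\le J$ we have $r+1\ge4(j+1)$, so minimality of $r$ gives
$$\sum_{j<l\le r}a_l^K\ge\tfrac12(j+1)^{-1/2}-\tfrac12(r+1)^{-1/2}\ge\tfrac14(j+1)^{-1/2}.\tag{14}$$

For $\mathbf z\in[-\frac12,\frac12]^r$, define $\mathbf x(\mathbf z,s)$ by
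$$x_{2l}=z_l,\qquad x_{2l-1}=\frac{a_l}{w_{2l-1}}\cdot\frac{s-\mathbf a^\top\mathbf z}{S}\qquad(l\le r),$$
with all other coordinates zero. Then $\mathbf w^\top\mathbf x(\mathbf z,s)=s$, and the point lies in the cube when $|s|\le S/2$. The polynomial $\tilde p(\mathbf z,s)=p(\mathbf x(\mathbf z,s))$ has degree at most $kr$ in $s$, and $|\tilde p|\le1$ for $s\in[s_0,S/2]$. The derivative $\partial_{z_l}+a_l\partial_s$ moves only $x_{2l}$, so
$$(\partial_{z_l}+a_l\partial_s)^K\tilde p=0.\tag{15}$$

*Step 2: averaging measures.* Let $\varphi$ be the law of a sum of $K$ independent uniform variables on $[-\frac1{2K},\frac1{2K}]$. For $1\le i\le K$, its distributional derivative $\varphi^{(i)}$ is a nonzero signed measure of total mass zero and total variation $\|\varphi^{(i)}\|\le(2K)^i$. Put
$$\eta_i=\varphi^{(i)}/\|\varphi^{(i)}\|,\qquad b_{il}=(a_l/\delta)^{K-i}\le1,\qquad\beta=\delta^{K/4}.$$
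For $\mathbf u\in[-1,1]^K$, the following are probability measures on $[-\frac12,\frac12]$:
$$\rho_{il}=|\eta_i|+u_ib_{il}\eta_i,\qquad\pi_l=(1-K\beta)\varphi+\beta\sum_{i=1}^K\rho_{il}.$$
Since $2K-2\ge K$, we have
$$\sum_lb_{1l}^2\le\delta^{-K}.\tag{16}$$

Let $\mathbf E$ denote the following average over $\mathbf u$. Set $u_1=0$. Let $u_2,\dots,u_K$ be independent copies of $\sum_{q\ge1}V_q$, where the $V_q$ are independent and uniform on $[-\frac13q^{-3/2},\frac13q^{-3/2}]$. Note that $|u_i|\le1$.

Define $\pi$ as the law of $\mathbf x(\mathbf z,0)$ when $\mathbf u$ is drawn in this way and then $\mathbf z\sim\bigotimes_l\pi_l$. Reflection sends $\eta_i$ to $(-1)^i\eta_i$, and the $u_i$ are independent and symmetric. Hence $\pi$ is symmetric.

A *configuration* assigns to each $l\le r$ a measure $\nu_l$ from the list $\pi_l,\rho_{1l},\dots,\rho_{Kl},\eta_1,\dots,\eta_K$. Call $l$ *free* if it is assigned $\pi_l$. Each configuration defines a polynomial
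$$\Phi(\mathbf u,s)=\int\tilde p(\mathbf z,s)\prod_l\nu_l(dz_l).$$

**Claim** *For every configuration, every multi-index $\alpha$ and every $s\in[s_0,S/2]$,*
$$|\mathbf E\,\partial_{\mathbf u}^\alpha\Phi|\le N_\alpha:=\big(\alpha_1!\,\delta^{-K\alpha_1}\big)^{1/2}\prod_{i\ge2}3^{\alpha_i}(\alpha_i!)^{3/2}.$$

*Proof* Fix $u_2,\dots,u_K\in[-1,1]$. Each $\nu_l$ which depends on $u_1$ equals $1+u_1\chi_l(z_l)$ times a probability measure, under which $\chi_l$ has mean zero and $|\chi_l|\le b_{1l}$. Every other $\nu_l$ has total variation 1.

Differentiating $\alpha_1$ times at $u_1=0$ inserts the factor $\alpha_1!\,e_{\alpha_1}(\chi)$. By orthogonality and (16), its squared $L^2$ norm is at most $\alpha_1!\,\delta^{-K\alpha_1}$.

For $i\ge2$, average the $q$th derivative in $u_i$ over the summand $V_q$ of $u_i$. This replaces that derivative by a difference quotient, and multiplies the bound by at most $3q^{3/2}$. □

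Let $\mathcal G_j$ be the absolutely convex hull of the finitely many polynomials $s\mapsto N_\alpha^{-1}\mathbf E\,\partial_{\mathbf u}^\alpha\Phi$ for which $|\alpha|\le j$ and at most $j$ coordinates are not free. By the claim, every member of $\mathcal G_j$ is bounded by 1 on $[s_0,S/2]$.

*Step 3: a differential relation.* Let $j<J$, and let $g=N_\alpha^{-1}\mathbf E\,\partial_{\mathbf u}^\alpha\Phi$ be a generator of $\mathcal G_j$. Put $W=\sum_{l\text{ free}}a_l^K$. Since the $a_l$ are nonincreasing, (14) gives $W\ge\frac14(j+1)^{-1/2}$.

Write $\Phi[l,\nu]$ for the result of replacing $\nu_l$ by $\nu$. Integrating (15) against $\varphi$ in $z_l$, and against the assigned measures in the other coordinates, gives
$$a_l^K\partial_s^K\Phi[l,\varphi]+\sum_{i=1}^K(-1)^i\binom Ki\|\varphi^{(i)}\|\,a_l^{K-i}\,\partial_s^{K-i}\Phi[l,\eta_i]=0.\tag{17}$$
The definition of $\pi_l$ and the product rule give
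$$(1-K\beta)\sum_{l\text{ free}}a_l^K\Phi[l,\varphi]=W\Phi-\beta\sum_{l\text{ free}}\sum_{i=1}^Ka_l^K\Phi[l,\rho_{il}],\tag{18}$$
$$\sum_{l\text{ free}}a_l^{K-i}\Phi[l,\eta_i]=\frac{\delta^{K-i}}\beta\Big(\partial_{u_i}\Phi-\sum_{l\text{ assigned }\rho_{il}}b_{il}\Phi[l,\eta_i]\Big).\tag{19}$$
These are identities between polynomials in $(\mathbf u,s)$. Sum (17) over the free coordinates, multiply by $1-K\beta$, substitute (18) and (19), and apply $(WN_\alpha)^{-1}\mathbf E\,\partial_{\mathbf u}^\alpha$.

The right side of (18) becomes $g-K\beta h_0$ with $h_0\in\mathcal G_{j+1}$. The bracket in (19) becomes a member of $\mathcal G_{j+1}$ multiplied by
$$\frac1W\Big(\frac{N_{\alpha+\mathbf e_i}}{N_\alpha}+\sum_{l\text{ assigned }\rho_{il}}b_{il}\Big),$$
where $\mathbf e_i$ is the $i$th unit multi-index and the sum has at most $j$ terms. For $i=1$, this factor is at most $8(j+1)\delta^{-K/2}$, by (16) and the Cauchy–Schwarz inequality. For $i\ge2$, it is at most $16(j+1)^2$. In both cases it is at most $16(j+1)^i\delta^{-K/2}$. Therefore
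$$g^{(K)}=\sum_{i=0}^K\omega_i\Big(\frac{K(j+1)}\delta\Big)^ih_i^{(K-i)},\qquad h_i\in\mathcal G_{j+1},\tag{20}$$
where $\omega_0=K\delta^{K/4}$ and $\omega_i=16\binom Ki2^i\delta^{K/4}$ for $i\ge1$. In particular, $\sum_i\omega_i\le(13\delta^{1/4})^K$.

*Step 4: bounds on derivatives.* Define
$$\Xi(j,d)=\frac{d+K(j+1)}\delta,\qquad Y_j=\max_{g\in\mathcal G_j,\ d\ge0}\frac{|g^{(d)}(s_0)|}{\Xi(j,d)^d},\qquad\kappa=13e\,\delta^{1/4}.$$
Each $Y_j$ is finite, and we may assume $\kappa\le1/200$. For $d\ge K$, differentiate (20) another $d-K$ times and use $\Xi(j+1,d-i)\le(1+K/d)\,\Xi(j,d)$. This gives, first for generators and then for all $g\in\mathcal G_j$,
$$|g^{(d)}(s_0)|\le\kappa^KY_{j+1}\,\Xi(j,d)^d\qquad(d\ge K,\ j<J).\tag{21}$$

Let $\hat g$ be the Taylor polynomial of $g$ of degree $k$ at $s_0$, and put $\lambda_j=\delta/(2e(j+2))$. For $d\ge K$ we have $(\Xi(j,d)\lambda_j)^d/d!\le2^{-d}$. Hence
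$$|g(s)-\hat g(s)|\le\kappa^KY_{j+1}\qquad(|s-s_0|\le\lambda_j).\tag{22}$$
Thus $|\hat g|\le1+\kappa^KY_{j+1}$ on $[s_0,s_0+\lambda_j]$. By (3), the same bound multiplied by $e^{2k}$ holds on the disc $|s-s_0|\le\lambda_j$. Since $K/\lambda_j\le4e\,\Xi(j,d)$, Cauchy's estimate gives
$$|g^{(d)}(s_0)|\le(4e^3)^k(1+\kappa^KY_{j+1})\,\Xi(j,d)^d\qquad(d\le k).$$
Together with (21), this shows that
$$Y_j\le81^K(1+\kappa^KY_{j+1})\le81^K+\tfrac12Y_{j+1}\qquad(j<J).\tag{23}$$

A crude bound suffices for $Y_J$. Members of $\mathcal G_J$ have degree at most $kr$ and are bounded by 1 on $[s_0,S/2]$, whose length is at least $\delta^{1-K}/8$. By (3) and Cauchy's estimate with radius $\delta$,
$$Y_J\le\exp(6kr\delta^{K/2})\le2^{r/16}\le2^{J-1}.$$
Iterating (23) gives $Y_1\le2\cdot81^K+1$, and so $\kappa^KY_1\le1$.

*Step 5: extrapolation.* Take $g=\mathbf E\,\Phi\in\mathcal G_0$ with every coordinate free. Then $g(0)=\int p\,d\pi$. By (22), $|g-\hat g|\le1$ within distance $\lambda_0=\delta/(4e)$ of $s_0$, and this disc contains zero. Also $|\hat g|\le2$ on $[s_0,s_0+\lambda_0]$. By (3),
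$$|g(0)|\le1+2\exp\big(2k\sqrt{s_0/\lambda_0}\big).$$
Since $\|\mathbf w\|_K\le2$, this is (13). □

### 3.2 Construction of Indistinguishable Training Sets

The next lemma turns an extrapolation inequality into two sources with conflicting labels.

**Lemma 3** *Let $\pi$ be a symmetric probability measure on $\{\mathbf x\in[-1,1]^n:\mathbf w^\top\mathbf x=0\}$. Let $Z$ be a compact subset of $\{\mathbf x\in[-1,1]^n:\mathbf w^\top\mathbf x\ge2\gamma\}$. Let $\mathcal V$ be a space of polynomials containing the constants, such that $|\int p\,d\pi|\le\Lambda\max_Z|p|$ for $p\in\mathcal V$.*

*Then there are probability measures $\mu_0$ on $Z$ and $\mu_1\ge\pi/\Lambda$ on $Z\cup\operatorname{supp}\pi$ which agree on $\mathcal V$.*

*Suppose also that the laws of $k$ replicates from $P_{\mathbf x}$, under $\mathbf x\sim\mu_0$ and $\mathbf x\sim\mu_1$, are within total variation distance $1/(2m)$. Then there are two sources with margin $\gamma$ in direction $\mathbf w$ such that every learner has expected error at least $1/(8\Lambda)$ on one of them.*

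*Proof* By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $Z$ with $\|\nu\|\le\Lambda$ agrees with $\pi$ on $\mathcal V$. Its total mass is 1. Take
$$\mu_0=\nu^+/\|\nu^+\|,\qquad\mu_1=(\pi+\nu^-)/\|\nu^+\|.$$

In both sources let $y$ be uniform and $P=P_{\mathbf x}$. In the first, $y\mathbf x\sim\mu_1$ when $y=1$ and $y\mathbf x\sim\mu_0$ when $y=-1$. In the second, exchange $\mu_0$ and $\mu_1$. The sources have margin $\gamma$, with $b=-\gamma$ and $b=\gamma$ respectively. Their training sets are within total variation distance $1/2$.

If the learner returns $h$, put $H=\pi(h=1)\in[0,1]$. By symmetry of $\pi$, the two errors are at least $(1-H)/(2\Lambda)$ and $H/(2\Lambda)$. The expectations of $H$ under the two sources differ by at most $1/2$. So the two expected errors sum to at least $1/(4\Lambda)$. □

*Proof of Theorem 2* Put $\gamma_1=\|\mathbf w\|_{k+1}/k^2$ and $\gamma_2=k^{-1/2}(\ln m)^{-3/2}$. It suffices to apply Lemma 3 with $\Lambda\le3e^{L/2}$, since $\sqrt\varepsilon/24>\varepsilon$.

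Suppose $\gamma_1\ge\gamma_2$. Apply Theorem 3 with
$$s_0=2\gamma\le4c_0\min(L/k,1)^2\|\mathbf w\|_{k+1}.$$
For small $c_0$, it gives $\Lambda\le3e^{L/2}$ with $\mathcal V=\mathcal P_k$. The two laws of the replicates are identical.

Now suppose $\gamma_1<\gamma_2$. Put $d_0=\lceil2\ln m\rceil\le3\ln m$ and $\lambda=e^{-1}\sqrt{d_0/k}$. We have
$$\|\mathbf w\|_\infty^3\le\|\mathbf w\|_{k+1}<(k/\ln m)^{3/2},$$
so $\lambda\|\mathbf w\|_\infty\le1$. Moreover $L\le d_0$, so for small $c_0$,
$$\gamma\le2c_0L^2\gamma_2\le30c_0\lambda(L/d_0)^2\le\lambda/4.$$
Let $\pi$ be the point mass at zero and $Z=\{t\mathbf w:2\gamma\le t\le\lambda\}$. Let $\mathcal V$ consist of the polynomials of total degree at most $d_0$. By (3), we may take $\Lambda=\exp(4d_0\sqrt{\gamma/\lambda})\le e^{L/2}$.

At $\mathbf x=t\mathbf w$, the density of the replicates relative to the uniform law on $\{\pm1\}^{nk}$ is
$$\prod_{j,l}(1+tw_jX_j^l)=\sum_dt^dH_d(X).$$
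The $H_d$ are orthogonal, with $\|H_d\|_{L^2}^2\le k^d/d!$. The $d$th moments of $t$ under $\mu_0$ and $\mu_1$ agree for $d\le d_0$, and always differ by at most $\lambda^d$. So the squared $L^2$ distance between the two mixture densities is at most
$$\sum_{d>d_0}\frac{(\lambda^2k)^d}{d!}\le\sum_{d>d_0}e^{-d}\le m^{-2}.$$
Their total variation distance is therefore at most $1/(2m)$, as required. □

## 4 Note on the Conservatism of the Various Margins

Let $\gamma^*(\mathbf w)$ be the infimum of the margins $\gamma$ at which some learner attains expected error at most $\varepsilon$ on every source with margin $\gamma$ in direction $\mathbf w$. Theorems 1 and 2 give the following.

**Corollary 1** *If $\|\mathbf w\|_2=1$, $\varepsilon\le10^{-3}$ and $m\ge(2nkR/\varepsilon)^{C_0}$, then*
$$c_0\min(L,k)^2\ \le\ \frac{\gamma^*(\mathbf w)}{\|\mathbf w\|_{k+1}k^{-2}+k^{-1/2}(\ln m)^{-3/2}}\ \le\ C_0L^2.$$

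For fixed $\varepsilon$ the two sides match, uniformly in $n,k,m$ and $\mathbf w$. They also match in $\varepsilon$ whenever $L=O(k)$. Three consequences, each for fixed $\varepsilon$, are worth noting.

- **The second replicate changes the problem.** Let all $w_j=\pm n^{-1/2}$ and let $m\to\infty$. One replicate requires a margin of order 1, two require $n^{-1/6}$, and three require $n^{-1/4}$. Thus the $\ell_2$ term has the right order for $k=1$, while for $k\ge2$ it can exceed the learnable margin by an unbounded factor.

- **The gain has a definite price in datapoints.** Within the range of the corollary, the limiting margin is reached up to a constant factor exactly when $\ln m$ is at least of order $k\|\mathbf w\|_{k+1}^{-2/3}$.

- **Independence is essential.** Let $X=\pm\mathbf w$ with mean $t\mathbf w$. This noise obeys the same support bound, and the same Hoeffding bound in every direction, as the noise in our model. Yet $k$ replicates reveal only the first $k$ moments of $t$. The proof of Lemma 3, with (3) on $[2\gamma,1]$, shows that a margin of order $1/k^2$ is then necessary, however small $\|\mathbf w\|_{k+1}$ is.

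## 5 Conclusions

For separable data with bounded, unbiased noise and independent features, we determined the margin needed to learn from $k$ replicates. The result is sharp up to constants in every direction, at any fixed small error level and once the sample size exceeds a fixed polynomial. The part which persists with unlimited data is $\|\mathbf w\|_{k+1}/k^2$. A one-pass gradient method attains the optimal order, and Theorem 3 shows that no learner can improve it.

The constants are not optimized, and no claim is made about practical performance. Non-separable data are not covered. The exact dependence on $\varepsilon$ when $\ln(1/\varepsilon)$ is much larger than $k$ is not determined here.

## References

1. A. Ben-Tal, S. Bhadra, C. Bhattacharyya, and J. Saketha Nath. Chance Constrained Uncertain Classification via Robust Optimization. *Mathematical Programming*, 127:145–173, 2011.
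2. A. Blum, A. Frieze, R. Kannan, and S. Vempala. A Polynomial-Time Algorithm for Learning Noisy Linear Threshold Functions. *Algorithmica*, 22, 1998.
3. V.-E. Brunel, J. M. Klusowski, and D. Yang. Estimation of Convex Supports from Noisy Measurements. arXiv:1804.09879.
4. N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online Learning of Noisy Data with Kernels. In *COLT*, 2010. arXiv:1005.2296.
5. G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning Noisy Halfspaces with a Margin: Massart is No Harder than Random. arXiv:2501.09851.
6. L. El Ghaoui, G. R. G. Lanckriet, and G. Natsoulis. Robust Classification with Interval Data. Technical Report UCB/CSD-03-1279, University of California, Berkeley, 2003.
7. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
8. A. R. Klivans and R. A. Servedio. Learning Intersections of Halfspaces with a Margin. *Journal of Computer and System Sciences*, 74, 2008.
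9. T. Nakamura. Corrected Score Function for Errors-in-Variables Models: Methodology and Application to Generalized Linear Models. *Biometrika*, 77, 1990.
10. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
11. P. K. Shivaswamy, C. Bhattacharyya, and A. J. Smola. Second Order Cone Programming Approaches for Handling Missing and Uncertain Data. *Journal of Machine Learning Research*, 7:1283–1314, 2006.
12. L. A. Stefanski. Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models. *Communications in Statistics – Theory and Methods*, 18, 1989.
13. K. Tian, W. Kong, and G. Valiant. Learning Populations of Parameters. In *Advances in Neural Information Processing Systems*, 2017.
14. R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum Likelihood Estimation for Learning Populations of Parameters. In *ICML*, 2019. arXiv:1902.04553.
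15. Y. Wu and P. Yang. Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *Annals of Statistics*, 47, 2019.
16. F. Zhou, P. Li, and C.-H. Zhang. High-Order Statistical Functional Expansion and Its Application to Some Nonsmooth Problems. Preprint, 2021.
17. M. Zinkevich. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*, 2003.
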